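# Reduction to white noise of large normal covariance matrices with smooth Cholesky factors and few subjects

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Smoothing the Cholesky factor of a covariance matrix treats its estimated entries as regression data with independent errors. For $n\geqslant1$ normal subjects measured at $m$ times, we justify this view for all bounded-loss decision problems at once. Suppose that the factor has essentially $k$ subdiagonals which, like the log innovation variances, are close to polynomials over stretches of $h$ times. Suppose also that the covariance matrix is within a factor $1\pm\delta$ of a given well-conditioned matrix, with $\delta$ small. If $nh\delta^3$ exceeds a multiple of $k\log^4(nm)$, then the data and a white-noise observation of the Cholesky parameters can each be simulated from the other. The error is small in total variation, and only a fraction $O(\delta)$ of the information is lost. Thus the number of parameters may be within logarithmic factors of the number of measurements, even for one subject. A converse shows that it cannot in general be of larger order. Under explicit smoothness and decay conditions we also obtain a global reduction up to constant factors, and an AIC rule satisfying an oracle inequality for Stein's loss with leading constant arbitrarily close to one.

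*Some key words*: Cholesky decomposition; Comparison of experiments; Covariance estimation; Deficiency; Longitudinal data; Order selection; Time-varying autoregression.

## 1. INTRODUCTION

When a few subjects are measured many times, the sample covariance matrix is singular and information must be pooled over time. A convenient way to do so is through the modified Cholesky decomposition (Pourahmadi, 1999). For a centred vector $(y_1,\ldots,y_m)'$ with covariance matrix $\Sigma$, put $y_{<t}=(y_1,\ldots,y_{t-1})'$ and write

$$y_t=\phi_t'y_{<t}+\varepsilon_t,\qquad T\Sigma T'=D. \tag{1}$$

Here $T$ is unit lower triangular with $-\phi_t'$ in row $t$, and $D$ is diagonal with entries $\sigma_t^2=\operatorname{var}(\varepsilon_t)$. The link $g(\Sigma)=\log D+T+T'-2I$ ranges over all symmetric matrices.

Wu & Pourahmadi (2003) proposed smoothing least-squares estimates of these parameters along the subdiagonals. They argued that covariance estimation thereby becomes nonparametric regression. Their raw estimates require $n>m$, and their theorem bounds the mean squared error of one smoothed entry. They left open both the consistency of the resulting matrix and the right way to count parameters in AIC. Convergence rates for particular classes and losses were later found by Bickel & Levina (2008), Cai et al. (2010), Verzelen (2010), Liu & Ren (2020) and, for a single series, Ding & Zhou (2020).

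We ask whether the analogy with regression holds for the experiment itself. Near $\Sigma=I$, the question is whether observing $n$ subjects is as good as, and no better than, observing

$$Z=g(\Sigma)+\nu^{-1/2}G,\qquad \nu\approx n. \tag{2}$$

The matrix $G$ is symmetric with independent centred normal entries, of variance one below the diagonal and two on it. A positive answer transfers estimators, tests, confidence sets and lower bounds together.

The closest earlier results need far fewer parameters. A standardised Wishart matrix approaches $G$ in total variation only when $n/m^3\to\infty$ (Jiang & Li, 2015; Bubeck et al., 2016). Bresler & Harbuzova (2025) go below this threshold with reductions for a sparse rank-one signal, still with $n\geqslant m$. Golubev et al. (2010) prove asymptotic equivalence with white noise for a stationary series. For one nonstationary normal series, Butucea et al. (2024) prove equivalence with a normal mean model when the covariance is close to a suitable space of dimension $K$, with $K^{10}\log m=o(m)$.

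The last two papers use equivalence in Le Cam's strict sense, which fails in our range of dimensions; see Theorem 3. We instead allow $\nu$ to differ from $n$ by a small fraction, in the spirit of Le Cam's (1974) study of additional observations. With this allowance, Theorem 1 gives reductions in both directions for normal data near a well-conditioned matrix. It covers piecewise polynomial Cholesky models with up to about $nm/\log^4(nm)$ parameters, and it places no lower bound on $n$.

The proof does not rest on a central limit theorem. We construct raw estimates that are exactly normal apart from rare events and approximation errors. Two devices do the work. Later observations repair the random design of earlier ones, and a short autoregressive filter removes the dependence of the noise on the unknown variances.

Section 2 rewrites (1) as a regression with known error variance, and § 3 gives the constructions. Section 4 contains the main theorem, its global form for smooth subdiagonals, the application to order selection and the converse.

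## 2. COMPARING COVARIANCES WITH REGRESSIONS

### 2·1. *The white-noise model*

Let $\mathcal E_n$ be the experiment of observing independent vectors $y_i\sim\mathcal N(0,\Sigma)$, for $i=1,\ldots,n$. Put $N=nm$ and $\ell=1+\log N$. Fix a matrix $\Sigma_0$ with eigenvalues in $[\kappa^{-1},\kappa]$, Cholesky parameters $\phi_{0t}$ and $\sigma_{0t}^2$, and leading submatrices $\Sigma_{0,t}$.

Let $\mathcal A$ be the space of arrays $u=(\theta,\lambda)$ with rows $u_t=(\theta_t,\lambda_t)\in R^{t-1}\times R$, normed by

$$\|u\|^2=\sum_{t=1}^m\|u_t\|_t^2,\qquad \|u_t\|_t^2=\theta_t'\Sigma_{0,t-1}\theta_t/\sigma_{0t}^2+\lambda_t^2/2. \tag{3}$$

This is equivalent to the unweighted Euclidean norm, with constants depending only on $\kappa$. For a vector $a$, the array $a^ju$ has rows $a_t^ju_t$. Our parameter is the array $x=(\theta,\lambda)$ given by

$$\theta_t=\phi_t-\phi_{0t},\qquad \lambda_t=\log(\sigma_t^2/\sigma_{0t}^2).$$

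Up to signs this is $g(\Sigma)-g(\Sigma_0)$, and we identify symmetric matrices with arrays accordingly.

For a parameter $u$ in any Euclidean space, $\mathcal G_\nu(u)$ denotes observation of $u+\nu^{-1/2}\xi$, where $\xi$ is standard normal in that space. Thus $\mathcal G_\nu=\mathcal G_\nu(x)$ consists of independent variables

$$\mathcal N(\phi_t,\ \sigma_{0t}^2\Sigma_{0,t-1}^{-1}/\nu),\qquad \mathcal N(\log\sigma_t^2,\ 2/\nu).$$

For $\Sigma_0=I$ this is (2).

The deficiency $\operatorname{def}(\mathcal E,\mathcal E')$ is the infimum, over parameter-free randomisations of $\mathcal E$, of the largest total variation distance from the corresponding law in $\mathcal E'$. For losses in $[0,1]$, every risk function attainable in $\mathcal E'$ is attainable in $\mathcal E$ to within this amount.

We use two standard facts. First, moving the mean in $\mathcal G_\nu$ by $u$ changes the law by at most $\nu^{1/2}\|u\|$. Secondly, an observation $\mathcal N(Q\psi,Q)$, said to have information $Q$, can be degraded to any information between $0$ and $Q$ by a linear map and added noise (Hansen & Torgersen, 1974).

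To describe smoothness, fix integers $p\geqslant0$ and $1\leqslant k,h\leqslant m$. Divide the times into consecutive blocks with lengths in $[h,2h)$. Let $\mathcal H\subset\mathcal A$ consist of the arrays that vanish at lags above $k$, and for which $\lambda_t$ and each $\theta_{t,t-j}$ are polynomials in $t$ of degree at most $p$ on every block. Its dimension is at most $(p+1)(k+1)m/h$.

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\kappa$ and $p$. A polynomial $f$ of degree at most $p$ on an integer interval $\mathcal I$ satisfies

$$\max_{t\in\mathcal I}f(t)^2\leqslant C|\mathcal I|^{-1}\sum_{t\in\mathcal I}f(t)^2. \tag{4}$$

If $|\mathcal I|>p$, the maximum may be extended to points within distance $2|\mathcal I|$ of $\mathcal I$.

### 2·2. *Regression representation with known error variance*

Suppose that, for a small $\delta$,

$$(1-\delta)\Sigma_0\leqslant\Sigma\leqslant(1+\delta)\Sigma_0. \tag{5}$$

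Put $r_{it}=(y_{it}-\phi_{0t}'y_{i,<t})/\sigma_{0t}$. Given the past, $r_{it}$ is normal with mean $\mu_{it}=\theta_t'y_{i,<t}/\sigma_{0t}$ and variance $1+a_t$, where $a_t=e^{\lambda_t}-1$.

Prediction variances are monotone in $\Sigma$, so $|a_t|\leqslant\delta$. Under $\Sigma_0$ the residual $r_{it}$ is uncorrelated with the past. Under (5), its correlation with any linear function of the past is therefore $O(\delta)$. Applying this to $\mu_{it}$ gives $\max_t\|x_t\|_t\leqslant C\delta$.

Generate independent Brownian bridges $W^\circ_{it}$ and set $Y_{it}(s)=sr_{it}+W^\circ_{it}(s)$ for $0\leqslant s\leqslant1$. These paths carry the same information as the data. Given the past, $Y_{it}$ is normal with mean $s\mu_{it}$ and covariance $s(1+s'a_t)$ for $s\leqslant s'$. The process

$$s\mu_{it}+(1+sa_t)\int_0^s(1+va_t)^{-1}dW_{it}(v),$$

where $W_{it}$ is a Brownian motion, has the same mean and covariance. Hence

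$$dY_{it}(s)=\frac{\mu_{it}+a_tY_{it}(s)}{1+sa_t}\,ds+dW_{it}(s).$$

This is the normal case of the drift representation of Föllmer (1985).

For a general array $u=(\vartheta,\omega)$, define

$$z_{it}(u,s)=\vartheta_t'y_{i,<t}/\sigma_{0t}+\omega_tY_{it}(s)/(2s)^{1/2}.$$

The model becomes

$$dY_{it}(s)=z_{it}\{\psi(s),s\}\,ds+dW_{it}(s),\qquad \psi_t(s)=\frac{(\theta_t,\ (2s)^{1/2}a_t)}{1+sa_t}. \tag{6}$$

It is linear in $\psi$ and its noise level is known. The paths may be read subject by subject or time by time.

The variance of $Y_{it}(s)/(2s)^{1/2}$ is $\{1+O(\delta)\}/2$, and its correlation with linear functions of the past is $O(\delta)$. Therefore, uniformly in $s$ and $u\in\mathcal A$,

$$E\{z_{it}(u,s)^2\}=\{1+O(\delta)\}\|u_t\|_t^2. \tag{7}$$

Two things separate (6) from $\mathcal G_n$: the design depends on earlier errors, and $\psi$ is a nonlinear function of $x$.

## 3. CONSTRUCTION OF NORMAL RAW ESTIMATES

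### 3·1. *Preamble*

Consider a sequential regression $dY=\langle X,\psi\rangle ds+dW$ on a finite interval. The parameter $\psi$ is finite-dimensional, and the design $X$ is observed and predictable. Put

$$U=\int X\,dY,\qquad \Gamma=\int XX'ds.$$

A finite sequence of adaptively chosen normal linear observations is a special case.

Fix $Q\geqslant0$ and stop at the first time $\tau$ after which the accumulated information would fail to be at most $Q$. Add to $U_\tau$ a variable whose conditional law is $\mathcal N\{(Q-\Gamma_\tau)\psi,Q-\Gamma_\tau\}$, and call the sum $V$. The martingale $U-\Gamma\psi$ has quadratic variation $\Gamma$, so

$$E\exp\{i\langle u,U_\tau-\Gamma_\tau\psi\rangle+u'\Gamma_\tau u/2\}=1.$$

It follows that $V\sim\mathcal N(Q\psi,Q)$ exactly, and the same holds conditionally on the initial $\sigma$-field.

Suppose further that $X$ is a fixed functional of the past of $Y$. By Girsanov's theorem, the stopped path and the added variable have likelihood ratio $\exp(\langle\psi,V\rangle-\psi'Q\psi/2)$ against $\psi=0$. Then $V$ is sufficient, and the stopped path can be regenerated from $V$ without knowing $\psi$. No stopping occurs if $\Gamma\leqslant Q$, which proves the following.

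**LEMMA 1.** (a) *On the event $\Gamma\leqslant Q$, the sum of $U$ and a further observation with information $Q-\Gamma$ coincides with an $\mathcal N(Q\psi,Q)$ variable.*

(b) *If $X$ is a fixed functional of the past of $Y$, the regression can be simulated from an observation with information $Q$, with error at most $\operatorname{pr}(\Gamma\not\leqslant Q)$.*

Fixing the observed information goes back to Lai & Siegmund (1983). Part (b) resembles the adaptive composition of normal mechanisms in Smith & Thakurta (2022).

### 3·2. *Borrowing information from later observations*

Lemma 1(a) needs a small normal observation that we do not have. We manufacture it from later data. The aim is related to the decorrelation of adaptive designs by Deshpande et al. (2018), but here the whole law must be reproduced.

Divide the regression into consecutive cells $b=1,\ldots,B$, with statistics $(U_b,\Gamma_b)$. Let $\Lambda_b$ and $R_b$ be fixed nonnegative definite matrices, with $\Lambda_{B+1}=0$. Suppose that, for some $\rho>0$,

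$$2R_b\leqslant\Lambda_{b+1}+\rho I\qquad(b=1,\ldots,B). \tag{8}$$

Call cell $b$ good if $-R_b\leqslant\Gamma_b-\Lambda_b\leqslant R_b$, and define

$$Q_b=\sum_{j=b}^B(\Lambda_j-R_j)+B\rho I.$$

By (8),

$$Q_{b+1}-2R_b\geqslant\sum_{j=b}^B(\Lambda_{j+1}-2R_j)+B\rho I\geqslant0.$$

So every $Q_b$ is nonnegative definite, and for a good cell

$$0\leqslant Q_b-\Gamma_b\leqslant Q_{b+1}. \tag{9}$$

We work backwards from an independent variable $V_{B+1}$ with information $B\rho I$. Suppose that $V_{b+1}\sim\mathcal N(Q_{b+1}\psi,Q_{b+1})$ is independent of cells $1,\ldots,b$. If cell $b$ is good, (9) lets us degrade $V_{b+1}$ to information $Q_b-\Gamma_b$. Adding $U_b$ then gives $V_b$.

If the cell is not good, define $V_b$, for the purposes of the proof only, by the stopped construction of § 3·1 using the true $\psi$. That construction, applied conditionally on cells $1,\ldots,b-1$, shows that $V_b\sim\mathcal N(Q_b\psi,Q_b)$ independently of those cells.

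When all cells are good, $\psi$ has been used only to generate $V_{B+1}$. Replacing that variable by pure noise costs at most $(B\rho)^{1/2}\|\psi\|$. We have shown the following.

**LEMMA 2.** *Under* (8), *an observation with information $Q_1\geqslant\sum_b(\Lambda_b-R_b)$ can be simulated from the regression, with error at most*

$$\operatorname{pr}(\text{some cell is not good})+(B\rho)^{1/2}\|\psi\|.$$

### 3·3. *Changing the link function*

In this subsection $x=(\theta,\lambda)$ ranges over any set of arrays satisfying

$$\max_t\|x_t\|_t\leqslant C\delta,\qquad \operatorname{dist}(\lambda^jx,\mathcal H)\leqslant C\eta\,12^{-j}\quad(j\geqslant0). \tag{10}$$

We wish to pass from a normal observation of $x$ to a normal observation of

$$F(x)=\sum_{j\geqslant0}K_j(\lambda^jx),\qquad \|K_0\|\leqslant1,\quad\|K_j\|\leqslant C6^j, \tag{11}$$

where the $K_j$ are known linear maps into a Euclidean space. Assume that $\delta$ is sufficiently small and that $nh\delta^3$ is a sufficiently large multiple of $k\ell^4$.

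*Step 1: Projection.* Let $P$ be the orthogonal projection onto $\mathcal H$, and put $\bar x=Px=(\bar\theta,\bar\lambda)$. Projecting the observation of $x$ gives an observation of $\bar x$.

The operator $Lu=P(\bar\lambda u)$ on $\mathcal H$ is self-adjoint and acts separately on each block. By (4), $\max_t|\bar\lambda_t|\leqslant\epsilon/2$ for a known $\epsilon=C\delta$. Thus $A=L/\epsilon$ has norm at most $1/2$. Now

$$L^j\bar x-\lambda^jx=P\{\bar\lambda(L^{j-1}\bar x-\lambda^{j-1}x)\}+P\{(\bar\lambda-\lambda)\lambda^{j-1}x\}-(I-P)\lambda^jx.$$

The middle term has norm at most $C\eta(C\delta)^j$, so induction gives $\|L^j\bar x-\lambda^jx\|\leqslant C\eta12^{-j}$. With $q=\lceil2\ell\rceil$,

$$\Big\|F(x)-\sum_{j=0}^qK_jL^j\bar x\Big\|\leqslant C\eta+Cm^{1/2}N^{-2}. \tag{12}$$

*Step 2: Queries.* A query at $u\in\mathcal H$ with noise $\tau$ returns $Au+\tau\xi$, for a fresh standard normal $\xi$ in $\mathcal H$. This is a linear observation of $\bar x$. Let $|u|_*^2$ be the maximum over blocks of $h^{-1}\sum_t\|u_t\|_t^2$, the sum running over the block. By (4),

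$$\|P(\bar\lambda u)\|^2\leqslant C|u|_*^2\|\bar x\|^2$$

for every $\bar x\in\mathcal H$. The information used by the query is therefore at most $C|u|_*^2(\delta\tau)^{-2}I$. By Lemma 1(b), adaptive queries can be answered from a normal observation of $\bar x$ as long as their total information stays within its budget.

*Step 3: Compensating noise.* Querying at a noisy point gives an error whose covariance involves the unknown $A^2$. To cancel this term, use unit-noise queries to run $v_{j+1}=Av_j+\xi_{j+1}$ from $v_0=0$. Put

$$\begin{aligned}2^{1/2}\zeta&=v_{j+4}-2v_{j+2}+v_j\\&=(I-A^2)^2v_j+(A^3-2A)\xi_{j+1}+(A^2-2I)\xi_{j+2}+A\xi_{j+3}+\xi_{j+4}.\end{aligned}$$

If $v_j$ had the stationary covariance $(I-A^2)^{-1}$, then

$$2\operatorname{cov}(\zeta)=(I-A^2)^3+(I+A^2)(2I-A^2)^2+I+A^2=6I-2A^2.$$

The actual covariance of $v_j$ is smaller, by the factor $I-A^{2j}$. Taking $j=\lceil5\ell\rceil$ makes $\zeta$ an $\mathcal N(0,3I-A^2)$ variable up to total variation error $CN^{-3}$.

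*Step 4: Powers.* Observe $w_0=\bar x/\delta+\tau\xi$ and iterate

$$w_{l+1}=(Aw_l+\tau\xi+\tau\zeta)/2,$$

with a new query and a new copy of $\zeta$ each time. Since $A^2+I+(3I-A^2)=4I$, we obtain, up to the errors in Step 3,

$$w_l\sim\mathcal N\{(A/2)^l\bar x/\delta,\ \tau^2I\}.$$

For each $j=1,\ldots,q$, carry out $j$ steps of an independent such scheme, with $\tau=\tau_j=2^j\tau_0$.

*Step 5: The budget.* Each block of $\mathcal H$ has dimension at most $Ck$. Also $|(A/2)^l\bar x/\delta|_*\leqslant C$. Chi-squared tail bounds show that, outside an event of probability $CN^{-1}$, all the query points satisfy

$$|w_l|_*^2\leqslant C(1+\tau_j^2k\ell/h),\qquad |v_l|_*^2\leqslant Ck\ell/h.$$

There are $O(\ell^3)$ queries. Their total information, including that of the starting values, is at most

$$C(\delta\tau_0)^{-2}\sum_{j\geqslant1}(j+1)4^{-j}+Ck\ell^4/(h\delta^2).$$

This is at most $\delta n$ if $\tau_0^2$ is a large constant multiple of $(\delta^3n)^{-1}$.

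Multiplying the $j$th output by $\delta(2\epsilon)^j$ gives a normal observation of $L^j\bar x$, with known variance at most $C(C\delta)^{2j}/(\delta n)$. Apply $K_j$ and sum over $j\geqslant1$. The resulting noise has known covariance at most $(C\delta/n)I$.

Finally, spend information $(1+C\delta)\nu$ on observing $\bar x$ directly, and add its image under $K_0$. For $n/2\leqslant\nu\leqslant2n$, the total noise covariance is known and at most $\nu^{-1}I$, so it can be raised to exactly $\nu^{-1}I$. Together with (12), this proves the next result.

**LEMMA 3.** *Suppose that* (10) *and* (11) *hold, that $\delta$ is sufficiently small and that $nh\delta^3/(k\ell^4)$ is sufficiently large. Then, for $n/2\leqslant\nu\leqslant2n$,*

$$\operatorname{def}\big[\mathcal G_{(1+C\delta)\nu}(x),\ \mathcal G_\nu\{F(x)\}\big]\leqslant C(N^{-1}+n^{1/2}\eta).$$

## 4. ASYMPTOTIC RESULTS

### 4·1. *Conditions and the observed information*

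We consider any set of covariance matrices satisfying the conditions below. The constant $\delta_0$ is small, $C_0$ is large, and both depend only on $\kappa$ and $p$.

*Condition* 1. The subjects are independent $\mathcal N(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma_0$ lie in $[\kappa^{-1},\kappa]$.

*Condition* 2. Inequality (5) holds, with $0<\delta\leqslant\delta_0$.

*Condition* 3. For all $j\geqslant0$, $\operatorname{dist}(\lambda^jx,\mathcal H)\leqslant40^{-j}\eta$.

*Condition* 4. We have $nh\delta^3\geqslant C_0k\ell^4$.

Condition 3 is verified for smooth subdiagonals in § 4·3. It holds with $\eta=0$ if $p=0$ and $x\in\mathcal H$. Taking $h=1$ therefore covers banded factors with no smoothness at all. Condition 4 compares the $nh$ measurements in a block with its roughly $k$ parameters.

Let $\mathcal K$ be the subspace of $L^2([0,1];\mathcal A)$ consisting of $\mathcal H$-valued step functions on $N^3$ equal intervals. Put $J=\lceil6\ell\rceil$ and $J'=\lceil J/\delta\rceil$. We arrange the pairs $(i,t)$ in runs of $J'$ consecutive cells, whose sizes within a run differ by a factor of at most two.

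*Case* 1: $n\geqslant J'$. There is one run, and its cells are groups of subjects.

*Case* 2: $n<J'$. Each block is a run, and its cells are time intervals containing all subjects. By Condition 4, these intervals have length at least $2k+p+1$.

For cell $b$, define quadratic forms on $\mathcal K$ by

$$u'\Gamma_bu=\sum_{(i,t)\in b}\int_0^1z_{it}\{u(s),s\}^2ds,\qquad u'\Lambda_bu=\sum_{(i,t)\in b}\int_0^1\|u_t(s)\|_t^2ds.$$

Then

$$\sum_b\Lambda_b=nI,\qquad \Lambda_b\leqslant C\Lambda_{b+1}\ \text{ within a run},\qquad \sum\nolimits^{*}\Lambda_b\leqslant C\delta nI, \tag{13}$$

where $\sum^*$ is over the last $J$ cells of all runs. In Case 1 these statements are immediate. In Case 2 they follow from (4), because every subdiagonal begins in the first half of the very first cell.

We claim that, with probability at least $1-N^{-1}$,

$$-C\delta\Lambda_b\leqslant\Gamma_b-\Lambda_b\leqslant C\delta\Lambda_b\quad\text{for all }b. \tag{14}$$

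By (7), only the fluctuation about the mean needs attention. We use the matrix Khintchine inequality. For independent standard normal $\gamma_j$, fixed matrices $H_j$ of dimensions at most $e^{Cr}$, and $r\geqslant2$,

$$\Big(E\Big\|\sum\gamma_jH_j\Big\|^r\Big)^{1/r}\leqslant Cr^{1/2}\max\Big(\Big\|\sum H_jH_j'\Big\|,\Big\|\sum H_j'H_j\Big\|\Big)^{1/2}. \tag{15}$$

This follows by integrating the tail bound in Tropp (2015, Theorem 4.1.1).

Fix $s$ and a cell with $n_b$ subjects. Call the part of a subdiagonal, or of the diagonal, that lies in one block and in this cell a piece. The restriction of $\mathcal H$ to the cell has a basis $u_l$ of polynomials, each supported on one piece, which is orthonormal for the unweighted norm.

Write $u_l$ as an $m\times2m$ matrix $B_l$, with its triangular part on the left and its diagonal part on the right. Both $\sum B_lB_l'$ and $\sum B_l'B_l$ are diagonal. By (4), their entries are at most $v=C\sum_jd_j^{-1}$, where $d_j$ is the length of the shortest piece at lag $j\leqslant k$.

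In Case 2, $v\leqslant CkJ'/h$. In Case 1, $v\leqslant Ck\ell/h$. To see the latter, note that if $k\leqslant h/2$ then all pieces have length at least $h/2$. Otherwise, the subdiagonals starting in a given block contribute at most a harmonic sum beyond $h^{-1}$ each, and there are at most $k/h+1$ such blocks. In both cases Condition 4 gives

$$v/n_b\leqslant C\delta^2/(C_0\ell^2). \tag{16}$$

The normal vector $\{y_i,D_0^{1/2}Y_i(s)/(2s)^{1/2}\}$, where $D_0=\operatorname{diag}(\sigma_{0t}^2)$, has covariance $R\leqslant CI$. The design matrix $X$ of the cell thus has columns

$$\{I_{n_b}\otimes(D_0^{-1/2}B_lR^{1/2})\}\gamma,$$

with $\gamma$ standard normal. Write its entries as $X_{el}=\sum_fa_{lef}\gamma_f$. Unfold the array $a$ into a matrix with row index $l$, $e$ or $f$. The squared norms of these three unfoldings are at most $Cn_b$, $Cv$ and $Cv$, respectively.

If $\tilde X$ is an independent copy of $X$, then $X'X-\tilde X'\tilde X$ has the law of $X'\tilde X+\tilde X'X$. By Jensen's inequality it is enough to bound $X'\tilde X$. Apply (15) twice, as in Haagerup & Pisier (1993). The result is $Cr$ times the largest norm among four unfoldings of $\sum_ea_{lef}a_{l'ef'}$. Each of these is a product of two unfoldings of $a$, tensored with identity matrices:

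| Rows | Columns | Factors | Norm at most |
|---|---|---|---|
| $l$ | $l',f,f'$ | $l$ and $e$ | $C(n_bv)^{1/2}$ |
| $l,f,f'$ | $l'$ | $e$ and $l$ | $C(n_bv)^{1/2}$ |
| $l,f$ | $l',f'$ | $e$ and $e$ | $Cv$ |
| $l,f'$ | $l',f$ | $f$ and $f$ | $Cv$ |

With $r=5\ell$, (16) now yields

$$\{E\|X'X-E(X'X)\|^r\}^{1/r}\leqslant C\ell\{(n_bv)^{1/2}+v\}\leqslant\delta n_b.$$

By Minkowski's inequality, the same bound holds for the average over any one grid interval in $s$. Markov's inequality and a union bound over at most $N^4$ pairs of cells and intervals prove (14).

### 4·2. *Reduction in both directions*

Put $e_N=N^{-1}+n^{1/2}\eta$, and let $\bar\psi$ be the projection onto $\mathcal K$ of the function $\psi$ in (6). The map $\iota(\theta,\lambda)(s)=(\theta,(2s)^{1/2}\lambda)$ is an isometry from $\mathcal A$ into $L^2([0,1];\mathcal A)$.

Each of the two components of $\psi_t(s)$ equals the corresponding component of $(\iota x)_t(s)$ times a function of $\lambda_t$. These functions equal one at zero. They are analytic and bounded on $|\lambda_t|\leqslant1/6$, uniformly in $s$. Hence $\bar\psi$ has the form (11).

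The same expansion and Condition 3 give $\operatorname{dist}\{\psi(s),\mathcal H\}\leqslant C\eta$. Since $\psi$ is Hölder continuous in $s$ with exponent $1/2$,

$$\|\psi-\bar\psi\|\leqslant C\eta+Cm^{1/2}N^{-3/2}. \tag{17}$$

Let $\mathcal R$ be the sequential regression (6) with $\bar\psi$ in place of $\psi$. By Girsanov's theorem and (7), the Kullback–Leibler divergence of the true law from that in $\mathcal R$ is at most $Cn\|\psi-\bar\psi\|^2$. The two laws are thus within $Ce_N$ in total variation. In particular, (14) holds in $\mathcal R$ outside an event of probability $Ce_N$.

*From white noise to the data.* Lemma 3 converts $\mathcal G_{(1+C'\delta)n}(x)$ into $\mathcal G_{(1+C\delta)n}(\bar\psi)$, for a suitable constant $C'$. By (13) and (14), the total information in $\mathcal R$ is at most $(1+C\delta)nI$ outside the exceptional event. Lemma 1(b) therefore produces the paths, and their endpoints give the data.

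*From the data to white noise.* Give the last $J$ cells of each run the weights $w_b=2^{-1},\ldots,2^{-J}$, and give all other cells weight one. In cell $b$, replace $dY$ by $w_b^{1/2}dY+(1-w_b)^{1/2}d\tilde W$, where $\tilde W$ is an independent Brownian motion. The information in the cell becomes $w_b\Gamma_b$.

Apply Lemma 2 with nominal matrices $w_b\Lambda_b$, with $R_b=C\delta w_b\Lambda_b$, and with $\rho=2^{-J}n$. Inside a run, (8) follows from (13) because $\delta$ is small. At the end of a run it follows from the choice of $\rho$. Moreover,

$$(B\rho)^{1/2}\|\bar\psi\|\leqslant CN2^{-J/2}\leqslant CN^{-1},\qquad \sum_b(w_b\Lambda_b-R_b)\geqslant(1-C\delta)nI.$$

We obtain $\mathcal G_{(1-C\delta)n}(\bar\psi)$ with error $Ce_N$.

Next apply the adjoint $\iota^*$, which is a contraction, and add noise to make the covariance isotropic. By (17), this gives $\mathcal G_{(1-C\delta)n}(x^*)$ with error $Ce_N$, where $x^*=\iota^*\psi$ has rows

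$$\theta_t^*=\theta_t\frac{\log(1+a_t)}{a_t},\qquad \lambda_t^*=\int_0^1\frac{2sa_t}{1+sa_t}\,ds.$$

It remains to invert this transformation. On the complex circle $|a|=1/4$ we have $|\lambda^*(a)-a|\leqslant1/18$. By Rouché's theorem, $a$ is an analytic function of $\lambda^*$ on $|\lambda^*|\leqslant1/6$, with $|a|<1/4$. Now

$$\theta_t=\frac{a_t}{\log(1+a_t)}\,\theta_t^*,\qquad \lambda_t=\frac{\log(1+a_t)}{\lambda_t^*}\,\lambda_t^*.$$

Both multipliers are analytic and bounded on that disc, and both equal one at zero. Thus $x=F(x^*)$ with $F$ of the form (11).

We must also check (10) for $x^*$. Its rows are clearly $O(\delta)$. On the disc $|\lambda|\leqslant1/20$ we have $|\lambda^*|\leqslant1/12$. Each component of $(\lambda^*)^jx^*$ is therefore the corresponding component of $x$ times a power series in $\lambda$ whose $l$th coefficient is at most $C12^{-j}20^l$ in modulus. Condition 3 gives

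$$\operatorname{dist}\{(\lambda^*)^jx^*,\mathcal H\}\leqslant C\eta12^{-j}\sum_{l\geqslant0}2^{-l}.$$

Lemma 3 now produces a normal observation of $x$. Collecting the errors gives our main result.

**THEOREM 1.** *For every $n\geqslant1$, on any set of covariance matrices satisfying Conditions* 1–4,

$$\operatorname{def}\{\mathcal G_{(1+C\delta)n},\mathcal E_n\}+\operatorname{def}\{\mathcal E_n,\mathcal G_{(1-C\delta)n}\}\leqslant C\{(nm)^{-1}+n^{1/2}\eta\}, \tag{18}$$

*where $C$ depends only on $\kappa$ and $p$.*

Let $\mathcal M$ denote the minimax risk, or any Bayes risk, over such a set, for any loss with values in $[0,1]$. Then

$$\mathcal M\{\mathcal G_{(1+C\delta)n}\}-Ce_N\leqslant\mathcal M(\mathcal E_n)\leqslant\mathcal M\{\mathcal G_{(1-C\delta)n}\}+Ce_N.$$

When $\delta$ and $e_N$ tend to zero, the comparison is sharp to a factor $1+o(1)$ in the noise level. It therefore concerns constants as well as rates. For a single series with constant subdiagonals and constant innovation variance, take $h=m$. The order $k$ may then be as large as a constant times $\delta^3m/\log^4m$, compared with the customary $m^{1/3}$ inherited from Berk (1974).

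### 4·3. *Smooth subdiagonals*

Fix $\alpha\geqslant0$, $\beta>0$ and $M>0$, on which constants may now depend. Let $\mathcal F$ consist of the matrices with eigenvalues in $[\kappa^{-1},\kappa]$ for which $\log\sigma_t^2=f_0(t/m)$ and $\phi_{t,t-j}=f_j(t/m)$, where

$$\sum_{j\geqslant0}\|f_j\|_\beta^2\leqslant M^2,\qquad \sum_{j>k}\|f_j\|_\infty^2\leqslant M^2k^{-2\alpha}\quad(k\geqslant1).$$

Here $\|\cdot\|_\beta$ is the Hölder norm on $[0,1]$. Assume that $N\to\infty$ and that, for some fixed $\gamma>0$,

$$\min\{m,N^{1/(2\alpha)}\}\,\min\{m,N^{1/(2\beta)}\}\leqslant N^{1-\gamma}, \tag{19}$$

the first factor being $m$ if $\alpha=0$. This holds for all $n\geqslant1$ if $\alpha^{-1}+\beta^{-1}<2$. It holds with no rate of decay in the lag if $m\leqslant n^{b}$ for some $b<2\beta-1$.

Take $p=\lceil\beta\rceil$ and

$$k=\min\{m,\lceil N^{1/(2\alpha)+\gamma/4}\rceil\},\qquad h=\max\{1,\lfloor mN^{-1/(2\beta)-\gamma/4}\rfloor\}.$$

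Then $k/(nh)\leqslant4N^{-\gamma/2}$, so Condition 4 eventually holds whenever $\delta\geqslant N^{-\gamma/8}$.

Let $\Sigma,\Sigma_0\in\mathcal F$ satisfy Condition 2. If $h>1$ then $m\geqslant N^{1/(2\beta)}$. The Hölder function interpolating $\lambda$ is then eventually bounded by $1/80$ on all of $[0,1]$, and Leibniz's rule gives $\|\lambda^j\|_\beta\leqslant C40^{-j}$. Taylor expansion on each block and truncation at lag $k$ verify Condition 3, with

$$n\eta^2\leqslant CN\{k^{-2\alpha}1(k<m)+(h/m)^{2\beta}1(h>1)\}\to0.$$

So Theorem 1 applies locally in $\mathcal F$.

To remove the known centre, suppose that $\alpha>1/2$. A single subject cannot be split into independent samples. We therefore randomise the choice of centre, borrowing an idea of Butucea et al. (2024).

Let $d(\Sigma,\tilde\Sigma)$ be the sum over lags $j\geqslant0$ of the largest absolute entry of $g(\Sigma)-g(\tilde\Sigma)$ at lag $j$. Since $\Sigma^{-1}=T'D^{-1}T$, any matrix within a small $d$-distance $\epsilon$ of a member of $\mathcal F$ is within a factor $1\pm C\epsilon$ of it.

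The Cauchy–Schwarz inequality on dyadic ranges of lags gives $\sum_{j>k}\|f_j\|_\infty\leqslant Ck^{1/2-\alpha}$. Together with the equicontinuity of the $f_j$, this has two consequences, both uniform in $m$.

First, $\mathcal F$ has an $\epsilon$-net $\{\Sigma_a\}\subset\mathcal F$ for $d$ whose size is bounded in terms of $\epsilon$. Secondly, $d(\Sigma,\tilde\Sigma)$ is small on $\mathcal F$ whenever $m^{-1}\|g(\Sigma)-g(\tilde\Sigma)\|_F^2$ is small, where $\|\cdot\|_F$ is the Frobenius norm. The reason is that a discrepancy at one of finitely many lags persists over a fixed fraction of the times.

By (1), Stein's loss $L_1(\Sigma,\tilde\Sigma)=\operatorname{tr}(\Sigma^{-1}\tilde\Sigma)-\log|\Sigma^{-1}\tilde\Sigma|-m$ equals

$$\sum_t\left\{\frac{(\tilde\phi_t-\phi_t)'\tilde\Sigma_{t-1}(\tilde\phi_t-\phi_t)}{\sigma_t^2}+\frac{\tilde\sigma_t^2}{\sigma_t^2}-\log\frac{\tilde\sigma_t^2}{\sigma_t^2}-1\right\}. \tag{20}$$

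On $\mathcal F$ it follows that

$$\|g(\Sigma)-g(\tilde\Sigma)\|_F^2\leqslant CL_1(\Sigma,\tilde\Sigma)\leqslant C\|\Sigma-\tilde\Sigma\|_F^2.$$

With $S=n^{-1}\sum y_iy_i'$, put $c_a=m^{-1}\{\|\Sigma_a\|_F^2-2\operatorname{tr}(\Sigma_aS)\}$. Its variance is $O(N^{-1})$. Its mean is $m^{-1}\|\Sigma_a-\Sigma\|_F^2$ plus a term not involving $a$. Choose the centre $\Sigma_a$ with probability proportional to

$$(\epsilon^2+\min_bc_b-c_a)_+.$$

For fixed $\epsilon$, these probabilities are Lipschitz functions of the $c_a$. Replacing each $c_a$ by its mean therefore changes the joint law of the data and the centre by $o(1)$ in total variation. After this replacement, the centre is independent of the data and satisfies $m^{-1}\|\Sigma_a-\Sigma\|_F^2\leqslant C\epsilon^2$. For small enough $\epsilon$ it is within any prescribed $d$-distance of $\Sigma$.

The same selection works in model (2), with $g(\Sigma_a)$ and $Z$ in place of $\Sigma_a$ and $S$. We may then apply Theorem 1 conditionally on the centre. Since (3) is uniformly equivalent to the unweighted norm, we arrive at the following conclusion.

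**THEOREM 2.** *Suppose that the data are normal, that $nm\to\infty$ and that* (19) *holds.*

(i) *Let $(nm)^{-\gamma/8}\leqslant\delta\leqslant\delta_0$. On the part of $\mathcal F$ satisfying* (5), *the left-hand side of* (18) *tends to zero, uniformly in $\Sigma_0\in\mathcal F$.*

(ii) *Let $\alpha>1/2$, and write $\mathcal W_\nu$ for model* (2). *There are constants $c,C>0$ such that, on the whole of $\mathcal F$,*

$$\operatorname{def}(\mathcal W_{Cn},\mathcal E_n)\to0,\qquad \operatorname{def}(\mathcal E_n,\mathcal W_{cn})\to0.$$

### 4·4. *Order selection*

Retain the assumptions of Theorem 2(ii). Let $\mathcal V$ be any family of at most $N^A$ linear models for $g(\Sigma)$, with $A$ fixed. Write $\|\cdot\|_\Sigma$ for the norm (3) centred at $\Sigma$, and put

$$R(V)=\min_{u\in V}\|g(\Sigma)-u\|_\Sigma^2+n^{-1}\dim V.$$

This is the risk of fitting $V$ in the white-noise model with the true Fisher information.

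Fix a small $\delta$ and choose a centre within $d$-distance $\delta$ of $\Sigma$, as in § 4·3. Construct from the data the raw estimate $Z=g(\Sigma)+\nu^{-1/2}\xi$, where $\nu=(1-C\delta)n$. Both steps are valid up to total variation error $o(1)$. With $P_V$ denoting projection onto $V$, select $\hat V$ to minimise

$$\mathrm{AIC}(V)=\nu\|Z-P_VZ\|^2+2\dim V.$$

Project $P_{\hat V}Z$ onto the convex set of arrays within $d$-distance $\delta$ of the centre. Invert the link to obtain a positive definite $\hat\Sigma$.

The analysis is now that of a normal linear model (Shibata, 1981). Put $b_V=(I-P_V)g(\Sigma)$. With probability tending to one, for all $V\in\mathcal V$,

$$|\langle b_V,\xi\rangle|\leqslant C\ell^{1/2}\|b_V\|,\qquad \big|\|P_V\xi\|^2-\dim V\big|\leqslant C\{(\ell\dim V)^{1/2}+\ell\}.$$

On this event, both $\|P_VZ-g(\Sigma)\|^2$ and $\{\mathrm{AIC}(V)-\|\xi\|^2\}/\nu$ equal

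$$\{1+O(\delta)\}R(V)+O\{\ell/(\delta n)\}.$$

The final projection does not increase the error, and it puts $\hat\Sigma$ within a factor $1\pm C\delta$ of $\Sigma$. By (20), Stein's loss is then $\{1+O(\delta)\}\|g(\hat\Sigma)-g(\Sigma)\|^2$. This establishes the following.

**COROLLARY 1.** *Under the assumptions of Theorem* 2(ii), *for each $\epsilon>0$ there are a choice of $\delta$ and a constant $C_\epsilon$, also depending on $A$, such that*

$$\sup_{\Sigma\in\mathcal F}\operatorname{pr}\Big\{L_1(\Sigma,\hat\Sigma)>(1+\epsilon)\min_{V\in\mathcal V}R(V)+C_\epsilon\ell/n\Big\}\to0.$$

Each smoothed subdiagonal is thus charged for its fitted dimension. Letting $\mathcal V$ contain a space $\mathcal H$ for every $k$ and $h$ selects the order and the bandwidth together. Balancing the two terms of $R(V)$ gives

$$m^{-1}L_1(\Sigma,\hat\Sigma)=O_p\{(nm)^{-2\alpha\beta/(2\alpha\beta+\alpha+\beta)}\}.$$

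These statements concern the randomised raw estimates of § 3. We do not claim them for ordinary least-squares estimates.

### 4·5. *Limits of the reduction*

Take $\Sigma_0=I$ and $p=0$, and fix $0<\delta\leqslant1/2$. Let $\mathcal F_0$ consist of the matrices satisfying (5) with $\lambda=0$ and $x\in\mathcal H$, so that $\eta=0$. Each block $b$ has a single coefficient vector $\vartheta_b$.

Give selected blocks independent $\mathcal N(0,\tau^2I_k)$ priors, where $\tau^2=c\delta^2/(k\log m)$, and set the other coefficients to zero. For small $c$, (15) shows that $\|T-I\|\leqslant\delta/4$ with probability tending to one. The prior therefore concentrates on $\mathcal F_0$.

Given the data, the $\vartheta_b$ are independent and normal with precisions $\tau^{-2}I+X_b'X_b$, where $X_b$ contains the lagged values for block $b$. In $\mathcal G_\nu$ the posterior precisions are scalar matrices, say at most $s_0^{-2}I=(\tau^{-2}+\gamma_0)I$.

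Suppose that, with probability tending to one, at least $B$ selected blocks have $\|X_b'X_b\|\geqslant\gamma_1>\gamma_0$. Put $s_1^{-2}=\tau^{-2}+\gamma_1$. Consider the problem of naming $B$ selected blocks, unit vectors $u_b$ and numbers $d_b$ such that

$$\sum_b(u_b'\vartheta_b-d_b)^2\leqslant Bs_0s_1.$$

From the data, leading eigenvectors and posterior means make the sum stochastically at most $s_1^2\chi_B^2$ on that event. In $\mathcal G_\nu$, Anderson's (1955) inequality makes it stochastically at least $s_0^2\chi_B^2$ for every rule. Suppose that $B\to\infty$ and

$$B^{1/2}\tau^2(\gamma_1-\gamma_0)/(1+\tau^2\gamma_0)\to\infty. \tag{21}$$

Then the two success probabilities tend to one and zero, and so $\operatorname{def}(\mathcal G_\nu,\mathcal E_n)\to1$.

For a first application, let $n=1$, $k\leqslant m/2$, $\nu\geqslant1$ and $k/(\nu h)\to\infty$. Select the blocks contained in $(m/2,m]$. One row of $X_b$ has squared length at least $k/4$ with probability tending to one, uniformly on $\mathcal F_0$. By Markov's inequality this holds for at least half of the selected blocks. We may take $B\asymp m/h$, $\gamma_1=k/4$ and $\gamma_0=2\nu h$. Then (21) holds if $m/(h\log^2m)\to\infty$.

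For a second, let $k=h=1$ and $\nu=n$, and select the even rows. The $X_b'X_b$ are independent $\chi_n^2$ variables, and a fixed positive fraction of them exceed $n+n^{1/2}$. We may take $B\asymp m$, $\gamma_1=n+n^{1/2}$ and $\gamma_0=n$. Then (21) holds if $m/(n\log^2m)\to\infty$. We record both conclusions.

**THEOREM 3.** *On $\mathcal F_0$, as $m\to\infty$, the following hold.*

(i) *If $k\leqslant m/2$, $\nu\geqslant1$, $k/(\nu h)\to\infty$ and $m/(h\log^2m)\to\infty$, then $\operatorname{def}(\mathcal G_\nu,\mathcal E_1)\to1$.*

(ii) *If $k=h=1$ and $m/(n\log^2m)\to\infty$, then $\operatorname{def}(\mathcal G_n,\mathcal E_n)\to1$.*

Under the side conditions of part (i), no constant multiple of $n$ lets white noise reproduce even one subject once $k/(nh)\to\infty$. For fixed $\delta$, Condition 4 is therefore sharp apart from the factor $\ell^4$. Part (ii) shows that the adjustment of $n$ in Theorem 1 cannot be dropped, even for first-order models. We have not determined the best power of the logarithm, or whether (19) is necessary.
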